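# Robust Exact Recovery in Euclidean Random Graphs with Noisy or Hidden Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaudio, Guan, Niu and Wei gave a robustness theorem for the two-community Geometric Stochastic Block Model with known vertex locations, against an adversary who adds edges within communities and deletes edges between them. We determine how far such a theorem can be extended. We consider strongly assortative models of logarithmic degree in fixed dimension $d\ge2$, with a fixed number of communities and known parameters. The locations either carry bounded i.i.d. noise or have at least one coordinate hidden. We find the sharp threshold for recovering the partition exactly against the adversary, and we attain it in polynomial time.

Every fixed nondegenerate noise law on the scale of the visibility radius strictly raises the threshold. In the symmetric model, hiding one coordinate raises it to the threshold of the non-geometric block model with the same degrees. The loss can be an arbitrarily large factor, and $O(\log^2 n)$ edits inside one ball suffice to force it. Even with exact locations, the Chernoff–Hellinger threshold is unattainable in two cases: three or more communities under the distinctness assumption, and two equally likely communities of unequal densities. The second case is a counterexample to the earlier theorem as stated.

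## 1 Introduction

Guarantees for community detection are usually proved for one particular random graph. A standard test of whether they depend on its fine details is to allow a *monotone adversary*, who adds edges within communities and deletes edges between them [9]. In the symmetric Stochastic Block Model (SBM), these changes do not move the exact recovery threshold [15, 20]. A spatial network has a second input that can be imperfect, namely the vertex locations. This paper studies how the two imperfections interact.

### 1.1 The Semi-random GSBM

In the Geometric SBM (GSBM) of Sankararaman and Baccelli [21], vertices form a Poisson process of intensity $\lambda$ on a torus of volume $n$. Two vertices within distance $(\log n)^{1/d}$ are joined with a probability determined by their labels. Under a distinctness assumption, Gaudio, Guan, Niu and Wei [12] showed that the exact recovery threshold is given by a Chernoff–Hellinger (CH) divergence. They also state that, for two communities, the same threshold holds against a monotone adversary [12, Section 2.2.2].

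Their robustness argument does not cover three or more communities, and it relies on exact locations. They ask what can be done when entries of the location vectors are hidden or only a projection is available [12, Section 5].

### 1.2 The Price of Imperfect Locations

Our threshold is simplest for $k$ equally likely communities, with edge probability $a$ within communities and $b<a$ between them. Measure lengths in units of the visibility radius, and suppose each location is reported with bounded independent noise $\xi$. Put $q(z)=\mathbb P(\|z-\xi\|\le1)$, and let $\nu_d$ be the volume of the unit ball. For $d\ge 2$, the threshold against a monotone adversary is

$$
\frac{\lambda}{k}\left[\nu_d\big(\sqrt a-\sqrt b\big)^2+\int_{\mathbb R^d}\Big(\sqrt{1-aq(z)}-\sqrt{1-bq(z)}\Big)^2dz\right]=1. \tag{1}
$$

Without noise, (1) is the CH threshold. Noise shrinks the integral, and hiding a coordinate removes it.

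The first term measures the evidence in the edges at a vertex, and the second the evidence in its non-edges. A missing edge is informative only if its endpoints are believed to be within range of each other. Around one difficult vertex, the adversary can erase everything that the graph says about who is near whom. The reports are then the only guide.

The harder direction is that nothing more is lost. Without coordinates, the spatial blocks used by [12] cannot be formed, and the adversary can plant a false geometry inside each community. Minimum bisection, the usual robust tool, is also of no use. A flat cut of the torus crosses $n^{1-1/d+o(1)}$ edges, while the planted cut crosses $\Theta(n\log n)$. Our algorithm instead propagates labels through constant-size vertex sets, using only properties that monotone changes preserve.

### 1.3 Further Related Work

**Observed locations.** The CH threshold for two communities is due to [1, 14]. Later work weakens the distinctness assumption or allows general dependence on distance [7, 11, 13, 16]. These recovery guarantees use exact locations and have no adversary.

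**Latent locations.** Spectral methods recover communities without locations in dense soft geometric block models [5, 6]. Common-neighbor methods do so in the Geometric Block Model, whose edges are determined by the locations and labels [10, 22]. These results also have no adversary.

**Semi-random block models.** Moitra, Perry and Wein [18] showed that monotone changes can move the partial recovery threshold. The closest precedent for our formula is Perry and Wein [20, Section 4.4]. They observed that the adversary can destroy the evidence carried by third communities in the SBM, and they proposed a "monotone divergence" that omits it. With a hidden coordinate, our $I_0$ below is $\nu_d$ times the minimum of their divergence over pairs. Corollary 2.7(a) is the geometric form of their observation.

**Techniques.** Propagation among occupied blocks followed by refinement comes from [12, 14]. Listing candidates from common neighborhoods of small tuples is familiar from semi-random planted clique [8]. We also use undetectable planting [3], the rectangles process [4], and the extreme-point argument for small components of geometric graphs [19].

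### 1.4 Notation and Organization

We write $L=\log n$ and $[k]=\{1,\dots,k\}$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and an $M$-set is a set of $M$ vertices.

Section 2 states the results, Section 3 gives the algorithm, Section 4 outlines the proofs, and Section 5 discusses open cases. Full proofs are in Appendices A–F.

## 2 Models and Main Results

### 2.1 The Semi-random GSBM with Location Reports

Fix $d\ge2$, $k\ge2$, $\lambda>0$, a probability vector $\pi$ with positive entries, and a symmetric matrix $(a_{ij})$ with entries in $(0,1)$. From now on the unit of length is the visibility radius $(\log n)^{1/d}$.

**Definition 2.1.** Let $\mathbb T$ be the cubical flat torus of dimension $d$ and volume $n/L$.

1. The locations $(X_v)_{v\in V}$ form a Poisson process on $\mathbb T$ of intensity $\lambda L$.
2. The labels $x^\star(v)$ are i.i.d. with law $\pi$. Let $V_i$ be the set of vertices with label $i$.
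3. Vertices at distance at most $1$ are *mutually visible*. Each such pair $u,v$ is independently an edge of $G$ with probability $a_{x^\star(u)x^\star(v)}$. There are no other edges.
4. Each vertex has a *report* $Z_v$, given by one of two models.
   - *Noisy model:* $Z_v=X_v+\xi_v$, where the $\xi_v$ are i.i.d. from a fixed law supported in a ball of radius $\rho$ about the origin. The case $\xi_v=0$ gives *exact locations*.
   - *Hidden model:* $Z_v$ lists a fixed proper subset, possibly empty, of the coordinates of $X_v$. Here we set $\rho=0$.
5. An adversary sees all of this and may use randomness. It adds any edges within communities and deletes any edges between communities, producing $G'$.

An estimator sees $G'$, the reports and the model parameters, with the vertices in random order. It *succeeds* if it outputs the unordered partition $\{V_1,\dots,V_k\}$. As in [12], we assume the following throughout.

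**Assumption 2.2 (Strong assortativity).** $a:=\min_i a_{ii}>\max_{i\ne j}a_{ij}=:b$.

### 2.2 Fundamental Limits for Exact Recovery

For $t\in[0,1]$, let $\psi_t(\alpha,\beta)=(1-t)\alpha+t\beta-\alpha^{1-t}\beta^t$. In the noisy model, let $q(z)=\mathbb P(\|z-\xi_v\|\le1)$, so that $\int q=\nu_d$, and define

$$
\Delta_t(\alpha,\beta)=\nu_d\,\psi_t(\alpha,\beta)+\int_{\mathbb R^d}\psi_t\big(1-\alpha q(z),\,1-\beta q(z)\big)\,dz .
$$

In the hidden model, define $\Delta_t(\alpha,\beta)=\nu_d\,\psi_t(\alpha,\beta)$.

The adversary can disguise communities of equal size as one another. To account for this, call $(i,j,i',j')$ *admissible* if $i\ne j$, $i'\ne j'$, $\pi_i=\pi_{i'}$ and $\pi_j=\pi_{j'}$. Set

$$
I=\min_{(i,j,i',j')\text{ admissible}}\ \max_{t\in[0,1]}\Big\{\pi_i\,\Delta_t(a_{ii},a_{i'j'})+\pi_j\,\Delta_t(a_{ij},a_{j'j'})\Big\}. \tag{2}
$$

Let $I_0\ge I$ be the same minimum restricted to $(i',j')=(i,j)$. If the $\pi_i$ are distinct, then $I=I_0$.

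**Theorem 2.3 (Impossibility).** In either model, if $\lambda I<1$, there is an adversary against which every estimator succeeds with probability at most $1/2+o(1)$. If $\lambda I_0<1$, this adversary can be chosen to alter only pairs inside one ball of constant radius, and hence $O(\log^2n)$ pairs w.h.p.

**Theorem 2.4 (Achievability).** In either model, if $\lambda I>1$, there is a polynomial-time algorithm that w.h.p. succeeds simultaneously on every $G'$ the adversary can produce. In the noisy model, the time bound counts an evaluation of $q$ as one step. In the hidden model, the algorithm does not use the reports.

Thus the critical intensity is $1/I$.

#### 2.2.1 Special Cases

**Corollary 2.5 (Location errors are never free).** Fix $\pi$ and $(a_{ij})$. For every bounded noise law that is not a point mass,
$$I_{\rm hidden}<I_{\rm noisy}<I_{\rm exact}.$$

**Corollary 2.6 (Symmetric GSBM).** Suppose $\pi_i=1/k$, $a_{ii}=a$ and $a_{ij}=b$ for all $i\ne j$. Then $I=I_0$, with the values in Table 1, and
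$$
\frac{I_{\rm exact}}{I_{\rm hidden}}=1+\left(\frac{\sqrt a+\sqrt b}{\sqrt{1-a}+\sqrt{1-b}}\right)^2 .
$$

| Locations | $kI$ |
|---|---|
| Exact | $\nu_d(\sqrt a-\sqrt b)^2+\nu_d(\sqrt{1-a}-\sqrt{1-b})^2$ |
| Noisy | $\nu_d(\sqrt a-\sqrt b)^2+\int(\sqrt{1-aq}-\sqrt{1-bq})^2$ |
| At least one coordinate hidden | $\nu_d(\sqrt a-\sqrt b)^2$ |

*Table 1: The symmetric model. The threshold is $\lambda I=1$.*

The ratio is unbounded as $a,b\to1$. The last row gives the threshold of the ordinary SBM with the same expected degrees [2].

The CH threshold of [12] is $\lambda I_{\rm CH}=1$, where, with $\Delta_t$ computed for exact locations,
$$
I_{\rm CH}=\min_{i\ne j}\max_{t\in[0,1]}\sum_{r}\pi_r\,\Delta_t(a_{ir},a_{jr}).
$$
The distinctness assumption of [12] says that $a_{ir}\ne a_{jr}$ whenever $i\ne j$.

**Corollary 2.7 (Exact locations).** With exact locations:

(a) If $k\ge3$ and distinctness holds, then $I\le I_0<I_{\rm CH}$.

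(b) If $k=2$, $\pi_1=\pi_2$ and $a_{11}\ne a_{22}$, then $I=\nu_d\big(1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\big)<I_{\rm CH}$.

(c) In all other two-community cases, $I=I_{\rm CH}$.

In case (b) with $1/I_{\rm CH}<\lambda<1/I$, the hypotheses of the robustness theorem in [12] hold, yet no estimator recovers even the partition w.h.p. The refinement step in [12, Appendix F] needs to know which community is the denser one, and the adversary can conceal this. Part (c) confirms the stated threshold in the remaining cases with $d\ge2$.

## 3 Exact Recovery Algorithm

Put $\gamma=(a-b)/4$ and $\theta=(a+b)/2$. The algorithm uses small constants $\zeta,\delta>0$ and large integers $J,M$, which are specified in Appendices C–E. For a nonempty $S\subseteq V$, define

$$
\Gamma(S)=\{v\notin S:\ v\text{ has at least }\theta|S|\text{ neighbors in }S\text{ in }G'\}.
$$

### 3.1 Propagation Without Coordinates

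Phase I does not label vertices. It produces a collection of sets, each meant to lie almost entirely in one community.

**Algorithm 1 (Propagate).** Input: $G'$ and an $M$-set $T_0$, called the seed.

1. For $M$-sets $T,T'$, draw an arc $T\to T'$ if some $S\subseteq\Gamma(T)$ with $|S|=\lceil\delta L\rceil$ satisfies $T'\subseteq\Gamma(S)$.
2. Return the collection $\mathcal W(T_0)$ of all unions of at most $J$ sets $\Gamma(T)$, where $T$ is reachable from $T_0$ (including $T=T_0$).

### 3.2 Refinement

A *cover* is a tuple $(\mathcal W_1,\dots,\mathcal W_k)$ of nonempty collections of vertex sets. Let $A'$ be the adjacency matrix of $G'$. Let $\mathcal Y$ be a finite $\zeta$-net of the ball of radius $\rho$, contained in that ball. For $\alpha>\beta$, put
$$w_{\alpha\beta}(z)=\log\frac{1-\beta q(z)}{1-\alpha q(z)}\ge0.$$
The score of class $l$ at vertex $u$ is

$$
S_l(u;\alpha,\beta)=\log\frac\alpha\beta\cdot\max_{W\in\mathcal W_l}\sum_{v\in W\setminus\{u\}}A'_{uv}\;-\min_{y\in Z_u+\mathcal Y}\ \max_{W\in\mathcal W_l}\sum_{v\in W\setminus\{u\}}(1-A'_{uv})\,w_{\alpha\beta}(Z_v-y).
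$$

In the hidden model, the subtracted term is replaced by the constant $\lambda\pi_l\nu_d(\alpha-\beta)L$.

Let $\Omega_\pi$ be the group of permutations of $[k]$ that preserve $\pi$. For $l\ne m$ and $\sigma,\sigma'\in\Omega_\pi$, say that $(l,\sigma)$ *beats* $(m,\sigma')$ at $u$ if

$$
S_l\big(u;a_{\sigma(l)\sigma(l)},a_{\sigma'(l)\sigma'(m)}\big)>S_m\big(u;a_{\sigma'(m)\sigma'(m)},a_{\sigma(l)\sigma(m)}\big).
$$

Two pairs cannot beat each other, so at most one $l$ qualifies in the following rule.

**Algorithm 2 (Refine).** Input: $G'$, the reports and a cover. Give $u$ the label $l$ if, for some $\sigma$, the pair $(l,\sigma)$ beats every $(m,\sigma')$ with $m\ne l$. If there is no such $l$, give $u$ the label $1$.

### 3.3 Selection

Call a labeling $x:V\to[k]$ *valid* if the following hold for every $l$.

- **(V1)** $\big||x^{-1}(l)|-\lambda\pi_ln\big|\le n^{2/3}$.
- **(V2)** Every $M$-set $T\subseteq x^{-1}(l)$ satisfies $|\Gamma(T)\setminus x^{-1}(l)|\le\gamma\delta L$.

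For labelings $x,x'$, let $x\wedge x'$ be the cover whose $l$th collection is the single set $x^{-1}(l)\cap (x')^{-1}(l')$, with $l'$ chosen to make this set largest.

**Algorithm 3 (Robust exact recovery).**

1. **Phase I.** For every $k$-tuple of $M$-sets, form the cover $(\mathcal W(T_1),\dots,\mathcal W(T_k))$.
2. **Phase II.** Apply Refine to each cover, and keep the valid outputs in a list.
3. **Phase III.** Output the partition of a listed $x$ such that, for every listed $x'$, Refine on $x\wedge x'$ returns the partition of $x$.

To test an arc $T\to T'$, sort $\Gamma(T)\setminus T'$ into $2^M$ types by adjacency to $T'$. Then enumerate how many vertices of each type to put in $S$. There are $O(L^{2^M})$ choices. Every other loop runs over tuples of bounded length, so the runtime is polynomial.

## 4 Proof Outline

**Impossibility.** We plant a vertex whose neighborhood lies at the Chernoff point between two hypotheses. When $\lambda I<1$, the planting is undetectable. The adversary can therefore find such a vertex in an ordinary instance, and then erase the other evidence (Appendix B).

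**Achievability: Phase I.** Large dense bipartite graphs do not cross between communities, but they do join nearby pieces of one community. Both facts survive monotone changes. A good seed therefore reaches only nearly pure sets, and these cover its community locally, apart from small isolated pockets (Appendices C and D).

**Achievability: Phase II.** Each score is close to a log-likelihood ratio in $G$ or errs in the favorable direction, unless a pocket is nearby. A pocket is surrounded by a nearly empty region of volume about $\nu_d$. The probability cost of that region pays for all the evidence lost (Appendix E.1).

**Achievability: Phase III.** Every valid labeling makes $O(1)$ errors per block outside the pockets. Its intersection with the truth is then a good cover, so the truth wins every comparison (Appendix E.2).

## 5 Discussion and Future Work

Our lower bound relies on the adversary, and we make no claim that imperfect locations raise the threshold without one. We have not treated $d=1$, the critical case $\lambda I=1$, unbounded noise, or a mixture of located and unlocated vertices. The exponent of our runtime depends on the parameters. It would be interesting to know whether the linear runtime of [12] is possible with a hidden coordinate.

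## References

1. E. Abbe, F. Baccelli, A. Sankararaman. Community detection on Euclidean random graphs. *Information and Inference*, 2021.
2. E. Abbe, C. Sandon. Community detection in general stochastic block models. *FOCS*, 2015.
3. D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
4. M. Aizenman, J. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A*, 1988.
5. L. E. Allem, K. Avrachenkov, C. Hoppen, H. Manjunath, L. S. Sibemberg. Multi-community spectral clustering for geometric graphs. arXiv:2508.00893.
6. K. Avrachenkov, A. Bobu, M. Dreveton. Higher-order spectral clustering for geometric graphs. *J. Fourier Anal. Appl.*, 2021.
7. K. Avrachenkov, B. R. V. Kumar, L. Leskelä. Community detection on block models with geometric kernels. arXiv:2403.02802.
8. J. Błasiok, R.-D. Buhai, P. Kothari, D. Steurer. Semirandom planted clique and the restricted isometry property. *FOCS*, 2024.
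9. U. Feige, J. Kilian. Heuristics for semirandom graph problems. *JCSS*, 2001.
10. S. Galhotra, A. Mazumdar, S. Pal, B. Saha. Community recovery in the geometric block model. *JMLR*, 2023.
11. J. Gaudio, C. Guan. Sharp exact recovery threshold for two-community Euclidean random graphs. arXiv:2501.14830.
12. J. Gaudio, C. Guan, X. Niu, E. Wei. Exact label recovery in Euclidean random graphs. arXiv:2407.11163.
13. J. Gaudio, A. Jin. Exact recovery in the Geometric Hidden Community Model. arXiv:2601.17591.
14. J. Gaudio, X. Niu, E. Wei. Exact community recovery in the Geometric SBM. *SODA*, 2024.
15. B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inf. Theory*, 2016.
16. M. Hoeneveld, M. Otto, R. Sala. Discretization-free exact recovery in geometric community detection. arXiv:2609.01635.
17. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.
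18. A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
19. M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.
20. A. Perry, A. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605.
21. A. Sankararaman, F. Baccelli. Community detection on Euclidean random graphs. *SODA*, 2018.
22. F. Yu, Y. Su. Exact recovery in the geometric block model via graph repair. arXiv:2612.38401.

## Appendix A. Additional Notation

Let $A$ be the adjacency matrix of $G$, and let $\mathbb B(y,r)$ be the ball of radius $r$ about $y$. Partition $\mathbb T$ into congruent *cubes* with side in $[1,2]$. By Chernoff bounds, w.h.p. every cube contains $O(L)$ vertices and $x^\star$ satisfies (V1).

We use three standard facts about a Poisson process with intensity measure $\mu$ [17].

- *Mecke's formula:* the expected sum of a function over the points equals the $\mu$-integral of its expectation with one point added.
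- *Product formula:* if $g\ge 0$ is bounded and equals $1$ outside a set of finite measure, then $\mathbb E\prod_vg(v)=\exp\int(g-1)\,d\mu$.
- *Change of measure:* reweighting by the normalized product $\prod_v g(v)$ gives a Poisson process with intensity $g\mu$.

In the noisy model, add a vertex $u$ that joins each visible vertex of $V_r$ with probability $p$. The points $Z_v-X_u$ of its neighbors and of its non-neighbors in $V_r$ form independent Poisson processes, with respective densities

$$
\lambda\pi_rL\,p\,q(z)\qquad\text{and}\qquad\lambda\pi_rL\,(1-p\,q(z)). \tag{3}
$$

For an admissible quadruple, write

$$
\alpha=a_{ii},\quad\beta=a_{i'j'},\quad\alpha'=a_{j'j'},\quad\beta'=a_{ij},\qquad f(t)=\pi_i\Delta_t(\alpha,\beta)+\pi_j\Delta_t(\beta',\alpha').
$$

Then $\alpha>\beta$ and $\alpha'>\beta'$. The function $f$ is smooth, vanishes at $0$ and $1$, and is positive in between. Below, $t$ denotes its maximizer, so $t\in(0,1)$ and $f'(t)=0$.

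## Appendix B. Proof of Impossibility (Theorem 2.3)

### B.1 Reduction to the Noisy Model

In the hidden model, let the adversary privately draw noise that is uniform on $[-H,H]$ in one hidden coordinate and zero in the others. The actual reports are a function of the resulting noisy reports, and $q\le1/H$.

The geometric–harmonic mean inequality gives $\psi_t(r,s)\le(r-s)^2/\min(r,s)$. The integral in $\Delta_t$ is therefore $O(\int q^2)=O(1/H)$, uniformly in $t$. For a large constant $H$, the hypothesis $\lambda I<1$, or $\lambda I_0<1$, holds in this noisy model too. It suffices to treat the noisy model.

### B.2 Planting an Ambiguous Vertex

Fix an admissible quadruple with $\lambda f(t)<1$, taking $(i',j')=(i,j)$ if $\lambda I_0<1$. Consider two scenarios for a vertex $u$.

- Scenario 1: $(U_1,U_2)=(V_i,V_j)$ and $u\in U_1$.
- Scenario 2: $(U_1,U_2)=(V_{i'},V_{j'})$ and $u\in U_2$.

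The edge probabilities from $u$ to visible vertices of $(U_1,U_2)$ are $(\alpha,\beta')$ in scenario 1 and $(\beta,\alpha')$ in scenario 2.

The *trace* of $v\in U_c\setminus\{u\}$ is $(c,Z_v-X_u,A_{uv})$. In scenario $s$, the traces form a Poisson process whose density $\lambda Lm_s$ is given by (3). Integrals over traces include the sums over the two discrete coordinates. By admissibility, $f(t)=\int\psi_t(m_1,m_2)$.

Put $m=m_1^{1-t}m_2^t$, and read $0/0$ as $1$. The ratios $m/m_s$ are bounded above and away from zero, and they equal $1$ wherever $q=0$. Let $\mathrm{KL}_s=\int\big(m\log(m/m_s)-m+m_s\big)$. Differentiating $f$ gives $\mathrm{KL}_1=f(t)-tf'(t)$ and $\mathrm{KL}_2=f(t)+(1-t)f'(t)$. Hence

$$
\mathrm{KL}_1=\mathrm{KL}_2=f(t). \tag{4}
$$

In scenario $s$, define

$$
\Lambda_u=e^{-\lambda L\int(m-m_s)}\prod_{v\in (U_1\cup U_2)\setminus\{u\}}\frac{m}{m_s}(\text{trace of }v).
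$$

We compare two laws on instances with a marked vertex.

- $\mathbb P_s$: sample the model, then mark $u\in U_s$ with probability proportional to $\Lambda_u$.
- $\mathbb Q_s$: add a marked vertex $u\in U_s$ at a uniform location, then reweight by $\Lambda_u$.

Under both $\mathbb Q_1$ and $\mathbb Q_2$, the traces form a Poisson process with density $\lambda Lm$.

**Lemma B.1.** For $s=1,2$, the total variation distance between $\mathbb P_s$ and $\mathbb Q_s$ is $o(1)$.

*Proof.* We treat $s=1$; the other case is the same. Let $\mathcal L=(\lambda\pi_in)^{-1}\sum_{u\in V_i}\Lambda_u$. By Mecke's formula, $d\mathbb Q_1/d\mathbb P_1=\mathcal L$. So it suffices to show that $\mathcal L\to1$ in $L^1$ under the model.

Choose $c\in(\lambda f(t),1)$, and let $\mathcal L'$ retain only the terms with $\Lambda_u\le n^c$. Under $\mathbb Q_1$, the variable $\log\Lambda_u$ has mean $\lambda f(t)L$ by (4), and variance $O(L)$. Chebyshev's inequality gives
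$$
\mathbb E(\mathcal L-\mathcal L')=\mathbb Q_1(\Lambda_u>n^c)=o(1).
$$

Write $\mathcal L'=\sum_Q\mathcal L'_Q$ according to the cube containing $u$, and let $N_Q$ count the vertices in $Q$. Since $\Lambda_u$ involves only vertices within distance $1+2\rho$ of $u$, each $\mathcal L'_Q$ is independent of all but $O(1)$ of the others. Also $\mathcal L'_Q\le n^cN_Q/(\lambda\pi_in)$. Therefore
$$
\operatorname{Var}\mathcal L'\le O(1)\sum_Q\mathbb E(\mathcal L'_Q)^2\le O(n^{c-1})\,\mathbb E_{\mathbb Q_1}N_{Q(u)}=O(n^{c-1}L),
$$
where $Q(u)$ is the cube of the marked vertex. Since $\mathbb E\mathcal L=1$, the lemma follows. ∎

### B.3 The Adversary

The adversary picks $s\in\{1,2\}$ uniformly and marks $u$ as in $\mathbb P_s$. Call two vertices *close* if their reports are within distance $1+2\rho$. Every mutually visible pair is close.

If $(i',j')=(i,j)$, let $\Sigma$ be the set of other vertices close to $u$. Otherwise, let $\Sigma=V\setminus\{u\}$. The adversary makes two kinds of monotone change.

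1. Each close pair that meets $\Sigma$ and avoids $u$ is made an edge if its labels agree, and a non-edge otherwise.
2. All edges from $u$ to vertices outside $U_1\cup U_2$ are deleted.

If $(i',j')=(i,j)$, every altered pair lies in $\mathbb B(X_u,2+6\rho)$. This ball contains $O(L)$ vertices w.h.p.

By admissibility, some $\tau\in\Omega_\pi$ maps $(i,j)$ to $(i',j')$. Take the identity when the pairs are equal. In scenario 2, rename the communities by $\tau^{-1}$. Let $\mathcal D$ consist of:

- $X_u$ and $Z_u$;
- the reports and labels of all other vertices;
- the neighbors of $u$ in $U_1\cup U_2$;
- the subgraph of $G$ induced on $V\setminus(\Sigma\cup\{u\})$.

Then $\mathcal D$ determines everything the estimator sees.

We claim that $\mathcal D$ has the same law under $\mathbb Q_1$ and $\mathbb Q_2$. The first three items do, because the traces have density $\lambda Lm$ in both scenarios and $\tau$ preserves $\pi$. The fourth item is empty unless $\tau$ is the identity. In that case, condition on $X_u$ and $Z_u$. The vertices outside $\Sigma$ form a Poisson process independent of those in $\Sigma$. They are invisible to $u$ and satisfy $q(Z_v-X_u)=0$. Their law is thus affected neither by the reweighting nor by the label of $u$. This proves the claim.

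Given $\mathcal D$, the correct partition puts $u$ in $U_1$ under $\mathbb Q_1$ and in $U_2$ under $\mathbb Q_2$. These partitions differ w.h.p. The two success probabilities of any estimator therefore sum to at most $1+o(1)$. Lemma B.1 and averaging over $s$ complete the proof. ∎

## Appendix C. Connectivity of the Visibility Graphs

The blocks in this appendix are used only in the analysis. Let $\zeta\le1/(1+\sqrt d)$. Partition $\mathbb T$ into congruent cubical *blocks* of side $\zeta_n\in[\zeta/2,\zeta]$, with $\zeta_n\to\zeta$. Define

$$
\mathcal O=\{o\in\mathbb Z^d:\zeta(\|o\|_2+\sqrt d)\le1\},\qquad N=|\mathcal O|-1.
$$

Note that $N\zeta^d\to\nu_d$ as $\zeta\to0$.

Two blocks are *linked* if their offset lies in $\mathcal O$. All points of linked blocks are mutually visible, and blocks that coincide or share a face are linked. A block is *$i$-occupied* if it contains at least $3\delta L$ vertices of $V_i$. Let $H_i$ be the graph of links among $i$-occupied blocks.

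Put $R=1+4\rho$. Let $J=J(\zeta)$ bound the number of blocks meeting a ball of radius $R$, and put $\epsilon=3J\delta$.

The graph $H_i$ can be disconnected even when $\lambda I>1$, so we describe its small components.

**Lemma C.1.** For each $\zeta$ there is a constant $R_0$ such that, for all small enough $\delta$, w.h.p. every $H_i$ has a component $\mathcal C_i$ with the following properties.

(a) Only $o(n)$ vertices lie in blocks outside $\mathcal C_i$.

(b) If an $i$-occupied block outside $\mathcal C_i$ meets $\mathbb B(y,R)$, then $\mathbb B(y,R_0)$ contains at least $N$ blocks that are not $i$-occupied.

*Proof.* Fix $i$, and call a block *bad* if it is not $i$-occupied. Put $\mu=\lambda(\zeta/2)^d\min_r\pi_r$ and take $\delta\le\mu/6$. Blocks are independently bad, each with probability at most $n^{-\mu/8}$.

Measure distances between blocks by the $\ell_\infty$ distance of their indices, and let $K=\lceil16/\mu\rceil$. The probability that some $K$ bad blocks form a set of diameter at most $L$ is $O(n)(2L+1)^{dK}n^{-2}=o(1)$. Assume that this does not happen.

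Let $r_0=\lceil1/\zeta\rceil+2$. Start with each bad block as a box. Whenever two boxes are within distance $r_0$, replace them by their bounding box. A box formed from $r$ bad blocks has diameter at most $(r-1)r_0$. By induction $r<K$ throughout, since merging two such boxes gives diameter at most $2Kr_0<L$. We end with boxes of diameter at most $Kr_0$, at mutual distance greater than $r_0$.

Because $d\ge2$, the layer of blocks surrounding a box is connected through shared faces. This layer meets no box. Any lattice path can thus be rerouted around the boxes, so all blocks outside the boxes lie in one component $\mathcal C_i$. By Markov's inequality, w.h.p. there are $o(n/L)$ bad blocks. Each box contains $O(L)$ vertices, which proves (a).

Any other component lies in a single box, since links have length less than $r_0$. Let $B^+$ and $B^-$ be its lexicographically largest and smallest blocks. For each lexicographically positive $o\in\mathcal O$, the blocks $B^++o$ and $B^--o$ are linked to the component but do not belong to it. They are therefore bad. These are $N$ distinct blocks within bounded distance of the component, which proves (b). ∎

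## Appendix D. Phase I: Constructing an Accurate Cover

Call a set $S$ *$i$-pure* if $|S\setminus V_i|\le\gamma|S|$.

**Lemma D.1.** There is a constant $C_0$, independent of $\zeta$ and $\delta$, such that w.h.p. the following hold for every $G'$, every $i$ and every nonempty $S\subseteq V$.

(a) If $S$ is $i$-pure, then $|\Gamma(S)\setminus V_i|\le C_0L/|S|$.

(b) If $S\subseteq V_i$, then at most $C_0L/|S|$ vertices of $V_i\setminus(S\cup\Gamma(S))$ are visible to all of $S$.

*Proof.* Condition on the labels and locations, with $O(L)$ vertices in each cube. For disjoint $S,T$, let $e(S,T)$ count the edges of $G$ between them.

For a suitable constant $C_1$, there are at most $e^{C_1L}$ pairs $(S,T)$ with $S$ in one cube and $T$ in an equal or touching cube. By Hoeffding's inequality and a union bound, w.h.p. all of them satisfy $|e(S,T)-\mathbb Ee(S,T)|\le\sqrt{C_1L|S||T|}$. Edges join only equal or touching cubes. Summing over such pairs of cubes and applying Cauchy–Schwarz gives, for all disjoint $S,T$,

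$$
|e(S,T)-\mathbb Ee(S,T)|\le3^d\sqrt{C_1L|S||T|}. \tag{5}
$$

Put $C_0=9^dC_1/\gamma^2$.

For (a), let $T=\Gamma(S)\setminus V_i$. In $G'$, at least $(\theta-\gamma)|S||T|=(b+\gamma)|S||T|$ edges join $S\cap V_i$ to $T$. These edges cross between communities, so they belong to $G$. Their expected number in $G$ is at most $b|S||T|$. By (5), $|S||T|\le C_0L$.

For (b), let $T$ be the set in question. Edges within $V_i$ are never deleted, so $e(S,T)\le\theta|S||T|=(a-2\gamma)|S||T|$. The expectation is at least $a|S||T|$, and (5) again gives $|S||T|\le C_0L$. ∎

Set $M=\lceil C_0/(\gamma\delta)\rceil$. For an $M$-set $T$ and linked blocks $B,B'$, Lemma D.1 gives

$$
T\text{ is }i\text{-pure}\ \Longrightarrow\ |\Gamma(T)\setminus V_i|\le\gamma\delta L, \tag{6}
$$

$$
T\subseteq V_i\cap B\ \Longrightarrow\ |(V_i\cap B')\setminus\Gamma(T)|\le M+\gamma\delta L. \tag{7}
$$

**Definition D.2.** A cover is *accurate* if there is $\tau\in\Omega_\pi$ such that the following hold for every $l$, with $i=\tau(l)$.

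- **(A1)** Every $W\in\mathcal W_l$ satisfies $|W\setminus V_i|\le\epsilon L$.
- **(A2)** For every $y\in\mathbb T$, some $W\in\mathcal W_l$ misses at most $\epsilon L$ of the vertices of $V_i$ that lie both in $\mathbb B(y,R)$ and in blocks of $\mathcal C_i$.

**Proposition D.3.** W.h.p., for every $G'$, Phase I produces an accurate cover.

*Proof.* For each $i$, choose a seed $T_i\subseteq V_i$ inside one block of $\mathcal C_i$. We verify the definition with $\tau$ the identity.

Suppose $T$ is $i$-pure and $T\to T'$ through $S$. By (6), $S$ is $i$-pure. Lemma D.1(a) gives $|\Gamma(S)\setminus V_i|\le C_0/\delta\le\gamma M$, so $T'$ is $i$-pure. Thus every set reachable from $T_i$ is $i$-pure, and (6) yields (A1).

Now let $B,B'\in\mathcal C_i$ be linked, and let $T\subseteq V_i\cap B$ be an $M$-set. By (7), we can choose $S\subseteq\Gamma(T)\cap V_i\cap B'$ of size $\lceil\delta L\rceil$. By Lemma D.1(b), the set $\Gamma(S)\cap V_i\cap B'$ has at least $3\delta L-\lceil\delta L\rceil-\gamma M\ge M$ elements. Hence $T\to T'$ for some $T'\subseteq V_i\cap B'$.

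It follows that every block of $\mathcal C_i$ contains an $M$-subset of $V_i$ reachable from $T_i$. Apply (7) with $B'=B$ to each of the at most $J$ such blocks meeting $\mathbb B(y,R)$. This yields (A2). ∎

## Appendix E. Proof of Exact Recovery (Theorem 2.4)

### E.1 Phase II: Refining the Labels

Put $\eta=(\lambda I-1)/5$. Let $F$ bound all the weights $\log(\alpha/\beta)$ and $w_{\alpha\beta}(z)$ used by Refine.

Fix $u\in V_i$ and an admissible quadruple $(i,j,i',j')$. Put $c=\log(\alpha/\beta)$ and $c'=\log(\alpha'/\beta')$. Let $D_r$ be the number of neighbors of $u$ in $V_r$ in the original graph $G$. Define

$$
P_i(y)=\sum_{v\in V_i\setminus\{u\}}(1-A_{uv})w_{\alpha\beta}(Z_v-y),\qquad P_j(y)=\sum_{v\in V_j}(1-A_{uv})w_{\alpha'\beta'}(Z_v-y).
$$

Let $y_0$ be a point of $Z_u+\mathcal Y$ within distance $\zeta$ of $X_u$. In the hidden model, drop $y$ and $y_0$, and set $P_i=\lambda\pi_i\nu_d(\alpha-\beta)L$ and $P_j=\lambda\pi_j\nu_d(\alpha'-\beta')L$.

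Let $E_r$ be the event that $\mathbb B(X_u,R_0)$ contains at least $N$ blocks with fewer than $3\delta L$ vertices of $V_r\setminus\{u\}$ each. Define

$$
\underline S=c\,D_i\mathbf 1_{E_i^c}-P_i(y_0),\qquad\overline S(y)=c'D_j-P_j(y)\mathbf 1_{E_j^c}.
$$

These variables do not depend on the adversary.

**Lemma E.1.** Choose $\zeta$ small enough, and then $\delta$ small enough. Then w.h.p. $\underline S-\overline S(y)>6F\epsilon L$ for all $u$, all such quadruples, and all $y\in Z_u+\mathcal Y$.

*Proof.* By Mecke's formula, it suffices to bound the failure probability for an added vertex $u$ by $o(1/n)$. Condition on $X_u$ and $Z_u$.

*Step 1: moments at the true location.* By (3) and the product formula,

$$
\begin{aligned}
\mathbb Ee^{-tcD_i}&=n^{-\lambda\pi_ig_1},&\qquad\mathbb Ee^{tP_i(X_u)}&=n^{\lambda\pi_ig_2},\\
\mathbb Ee^{tc'D_j}&=n^{\lambda\pi_jg_3},&\qquad\mathbb Ee^{-tP_j(X_u)}&=n^{-\lambda\pi_jg_4},
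\end{aligned}
$$

where

$$
\begin{aligned}
g_1&=\nu_d\big(\alpha-\alpha^{1-t}\beta^t\big),&\qquad g_2&=\textstyle\int(1-\alpha q)\big(e^{tw_{\alpha\beta}}-1\big),\\
g_3&=\nu_d\big((\beta')^{1-t}(\alpha')^t-\beta'\big),&\qquad g_4&=\textstyle\int(1-\beta'q)\big(1-e^{-tw_{\alpha'\beta'}}\big).
\end{aligned}
$$

In the hidden model, $g_2=t\nu_d(\alpha-\beta)$ and $g_4=t\nu_d(\alpha'-\beta')$. In both models, expanding the definitions gives

$$
g_1-g_2=\Delta_t(\alpha,\beta),\qquad g_4-g_3=\Delta_t(\beta',\alpha'),\qquad g_1\le\nu_d,\qquad g_4\le\nu_d. \tag{8}
$$

For the last inequality, $g_4$ increases with $t$ and equals $\nu_d(\alpha'-\beta')$ at $t=1$.

*Step 2: other locations.* This step concerns only the noisy model. Evaluating at $y=X_u+h$ replaces $q$ by $q(\cdot+h)$ in the first factor of the integrands of $g_2$ and $g_4$. We have $\|q(\cdot+h)-q\|_1\le\operatorname{vol}(\mathbb B(h,1)\triangle\mathbb B(0,1))$. Thus, for small $\zeta$,

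$$
\mathbb Ee^{tP_i(y_0)}\le n^{\lambda\pi_ig_2+\eta}. \tag{9}
$$

Write $1-e^{-tw_{\alpha'\beta'}}=\Psi(q)$, where $\Psi$ is nondecreasing and $\Psi(0)=0$. Its antiderivative $\Phi$, with $\Phi(0)=0$, is convex. Hence
$$
\big(q(z+h)-q(z)\big)\Psi(q(z))\le\Phi(q(z+h))-\Phi(q(z)).
$$
The right side integrates to zero, so a shift can only increase $g_4$. For every $y$, therefore,

$$
\mathbb Ee^{-tP_j(y)}\le n^{-\lambda\pi_jg_4}. \tag{10}
$$

*Step 3: pockets.* Let $(r,\Pi)$ be either $(i,e^{tP_i(y_0)})$ or $(j,e^{tc'D_j})$. We claim that

$$
\mathbb E[\Pi\,\mathbf 1_{E_r}]\le n^{-\lambda\pi_r\nu_d+\eta}\,\mathbb E\Pi. \tag{11}
$$

Up to a deterministic factor, $\Pi$ is a product over $V_r\setminus\{u\}$ of terms in $[1,e^F]$. On $E_r$, one of $O(1)$ unions $\mathcal M$ of $N$ blocks contains at most $3\delta NL$ of these vertices. Their terms contribute at most $n^{3\delta NF}$. The product of the remaining terms is at most $\Pi$, and it is independent of the count in $\mathcal M$.

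That count is Poisson with mean $\mu_nL$, where $\mu_n=\lambda\pi_rN\zeta_n^d$. For small $\delta$, it is at most $3\delta NL$ with probability at most
$$n^{-\mu_n+3\delta N\log(e\mu_n/(3\delta N))}.$$
Since $N\zeta^d\to\nu_d$, choosing first $\zeta$ and then $\delta$ small proves (11).

*Step 4: conclusion.* Neighbors and non-neighbors form independent processes. From (8)–(11),

$$
\mathbb Ee^{-t\underline S}\le\big(n^{-\lambda\pi_ig_1}+n^{-\lambda\pi_i\nu_d+\eta}\big)n^{\lambda\pi_ig_2+\eta}\le2n^{-\lambda\pi_i\Delta_t(\alpha,\beta)+2\eta},
$$

$$
\mathbb Ee^{t\overline S(y)}\le n^{\lambda\pi_jg_3}\big(n^{-\lambda\pi_jg_4}+n^{-\lambda\pi_j\nu_d+\eta}\big)\le2n^{-\lambda\pi_j\Delta_t(\beta',\alpha')+\eta}.
$$

The variables $\underline S$ and $\overline S(y)$ depend on different communities, so they are independent. Decrease $\delta$ until $6F\epsilon\le\eta$. Since $f(t)\ge I$, Markov's inequality gives
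$$
\mathbb P\big(\underline S-\overline S(y)\le6F\epsilon L\big)\le4n^{-\lambda I+4\eta}=4n^{-1-\eta}.
$$
A union bound over the boundedly many quadruples and points $y$ finishes the proof. ∎

**Proposition E.2.** W.h.p., for every $G'$ and every accurate cover, Refine returns $\tau^{-1}\circ x^\star$, where $\tau$ is as in Definition D.2.

*Proof.* Let $u\in V_i$ and $l=\tau^{-1}(i)$. Consider any $(m,\sigma')$ with $m\ne l$. Put $j=\tau(m)$, $i'=\sigma'(l)$ and $j'=\sigma'(m)$. This quadruple is admissible. We must show that $S_l(u;\alpha,\beta)>S_m(u;\alpha',\beta')$.

For $y\in Z_u+\mathcal Y$, every vertex contributing to $D_r$ or $P_r(y)$ lies in $\mathbb B(X_u,R)$. If $E_r$ fails, Lemma C.1(b) shows that all $r$-occupied blocks meeting this ball belong to $\mathcal C_r$. The other blocks meeting it contain at most $\epsilon L$ vertices of $V_r$. By (A2), some set in $\mathcal W_{\tau^{-1}(r)}$ then misses at most $2\epsilon L$ vertices of $V_r$ in the ball.

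We have $A'_{uv}\ge A_{uv}$ for $v\in V_i$, and $A'_{uv}\le A_{uv}$ for $v\in V_j$. Bound each maximum over $W$ from above using (A1). Bound it from below using the set just found, or by zero if $E_r$ occurs. This gives

$$
S_l(u;\alpha,\beta)\ge\underline S-3F\epsilon L,\qquad S_m(u;\alpha',\beta')\le\max_y\overline S(y)+3F\epsilon L.
$$

By Lemma E.1, $(l,\tau)$ beats $(m,\sigma')$. ∎

### E.2 Phase III: Selecting the True Partition

**Lemma E.3.** W.h.p., for every $G'$ and every valid $x$, there is $\tau\in\Omega_\pi$ with the following property. For each $i$ and each block $B\in\mathcal C_i$, at most $kM$ vertices of $V_i\cap B$ have $x$-label different from $\tau(i)$. In particular, $x=\tau\circ x^\star$ on all but $o(n)$ vertices.

*Proof.* Call a label *frequent* in $B\in\mathcal C_i$ if at least $M$ vertices of $V_i\cap B$ carry it. Every such block has a frequent label.

Suppose $l$ is frequent in $B$, and let $B'\in\mathcal C_i$ be equal or linked to $B$. By (7) and (V2), all but $M+2\gamma\delta L<\delta L$ vertices of $V_i\cap B'$ carry $l$. So $l$ is the strict majority label there, and it is frequent. Each block therefore has exactly one frequent label, and this label is constant on $\mathcal C_i$. Call it $\tau(i)$.

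The bound of $kM$ errors per block follows. With Lemma C.1(a), it gives $o(n)$ errors in total. Finally, (V1) forces $\tau$ to be surjective and to satisfy $\pi_{\tau(i)}=\pi_i$. ∎

*Proof of Theorem 2.4.* Work on the high-probability events above, none of which depends on $G'$. By Propositions D.3 and E.2, Phase II generates $x^\star$. This labeling is valid by (6), so it is listed.

Suppose that $x$ and $x'$ are valid and that one of them induces the true partition. By Lemma E.3, each set in $x\wedge x'$ is contained in a community $V_i$ of the appropriate size. It misses at most $kM$ vertices of $V_i$ in each block of $\mathcal C_i$. Hence $x\wedge x'$ is accurate, and Refine returns the true partition on it.

Taking $x=x^\star$ shows that $x^\star$ passes Phase III. Taking $x'=x^\star$ shows that every labeling that passes induces the true partition. The runtime was bounded in Section 3. ∎

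## Appendix F. Proofs for the Special Cases

*Proof of Corollary 2.5.* Fix $t\in(0,1)$ and $\alpha\ne\beta$. The function $g(r)=\psi_t(1-\alpha r,1-\beta r)$ is strictly convex on $[0,1]$. It vanishes at $0$ and is positive elsewhere. Thus
$$0<\int g(q)\le\nu_d\,g(1),$$
with equality on the right only if $q\in\{0,1\}$ almost everywhere, that is, only if $\int q^2=\nu_d$.

For independent noise vectors $\xi,\xi'$, we have $\int q^2=\mathbb E\operatorname{vol}(\mathbb B(\xi,1)\cap\mathbb B(\xi',1))$. This equals $\nu_d$ only for a point mass. So the three versions of $\Delta_t$ are strictly ordered. All maxima in (2) are attained in $(0,1)$, and the claim follows. ∎

*Proof of Corollary 2.6.* All admissible quadruples give the same function $f$. It is concave and symmetric about $1/2$, so $I=I_0=\frac2k\Delta_{1/2}(a,b)$. Now use $\psi_{1/2}(r,s)=\frac12(\sqrt r-\sqrt s)^2$. ∎

*Proof of Corollary 2.7.* In the sum defining $I_{\rm CH}$, the terms $r=i,j$ form the function $f$ of the quadruple $(i,j,i,j)$. Under distinctness, each other term is positive for $t\in(0,1)$, which proves (a).

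For $k=2$ there are no other terms, so $I_0=I_{\rm CH}$. In case (c), admissible quadruples with $(i',j')\ne(i,j)$ either do not exist or give the same function $f$. Hence $I=I_0$.

In case (b), suppose $a_{22}=a<a_{11}$. For $t\in(0,1)$, both $\Delta_t(\alpha,b)$ and $\Delta_t(b,\alpha)$ are strictly increasing in $\alpha>b$. The minimum in (2) is therefore attained at $(2,1,1,2)$, and it equals $\Delta_{1/2}(a,b)$. This is strictly less than $\frac12\big(\Delta_{1/2}(a_{11},b)+\Delta_{1/2}(b,a)\big)\le I_{\rm CH}$. ∎
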